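# Unknown Window Weights Multiply the Regret of Ranking in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of not knowing the position dependencies in the ranking model of Shidani, Deligiannidis and Doucet. Each of the $L$ positions of a list reacts to a window of $S$ items, through a parameter in $\mathbb R^d$ and $S-1$ scalar weights. The existing upper bounds show that a long window is nearly free when the weights are known, and that an unknown weight is nearly free when $S=2$. We prove that these two results cannot be combined. For $S\le d$, polynomially many items and long horizons, the minimax regret is $L\sqrt{SdT}$ up to powers of $\log d$, although each position has fewer than $S+d$ unknowns. The lower bound holds for every smooth link with positive derivative, including the identity, and for arbitrarily small weights. Its main ingredient is a bound on the posterior second moment of a Gaussian vector under adaptive quadratic measurements.

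## 1 Introduction

In a *ranking bandit*, a learner repeatedly displays an ordered list, observes a noisy reward at each position, and competes with the best fixed list over $T$ rounds. Lower bounds are available for the classical click models, in which an item is described by one attraction probability (Kveton et al. 2015; Lagrée, Vernade, and Cappé 2016; Lattimore et al. 2018).

Shidani, Deligiannidis, and Doucet (2022) introduced a model in which items have feature vectors and a weighted sum of neighboring vectors determines the reward at each position. They extend their algorithm RankUCB in two directions. The first, genRankUCB, learns the weight of a single neighbor by doubling the dimension, and loses a constant factor. The second, winRankUCB, handles a window of $S$ items with known weights, and its bound depends on the window only through logarithms. They do not treat a long window with unknown weights.

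In that case the lifting used by genRankUCB produces an $S\times d$ parameter matrix at each position. This matrix has rank one, so treating it as $Sd$ free numbers looks wasteful. Rank constraints are known to reduce regret in other problems (Katariya et al. 2017; Jun et al. 2019).

Existing lower bounds leave room for such a saving. Independent positions with $d$ orthogonal items force regret of order $L\sqrt{dT}$ (Auer et al. 2002). The larger rate $d\sqrt T$ for linear bandits requires a number of items that is nearly exponential in $d$ (Lattimore and Szepesvári 2020). The closest result is that of Wang et al. (2026) on linear network interference with scalar treatments, which is essentially the case $d=1$. For a banded network it gives the rate $L\sqrt{ST}$. For a catalogue of polynomial size, these bounds reach only the parameter count $L\sqrt{(S+d)T}$, up to logarithms.

Going beyond the parameter count requires control of adaptive exploration. Lattimore and Hao (2021) showed that in a rank-one problem a learner can use weak information to acquire further information faster. This invalidates lower bounds guessed from the initial signal-to-noise ratio.

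### 1.1 Our Contribution

We construct a fixed catalogue of polynomially many items on which every policy has regret $\Omega(L\sqrt{SdT}/\log^7d)$, for $3\le S\le\min\{d,L\}$ and large $d$ and $T$. A standard elimination argument matches this bound and gives the following comparison, where powers of $\log d$ and constants depending on the link are omitted.

| Unknown quantities | Minimax regret |
|---|---|
| Position parameters only | at most $L\sqrt{dT}$ |
| Window weights only | at most $L\sqrt{ST}$ |
| Both | $L\sqrt{SdT}$ |

Thus the two costs multiply, and in the worst case the rank-one structure saves at most logarithmic factors. This remains true if the learner is told that the absolute weights at each position sum to at most $\alpha$, for any fixed $\alpha>0$.

The main technical result is Lemma 1. It shows that adaptive quadratic measurements of small operator norm leave the posterior second moment small in every direction. To our knowledge, both this lemma and the lower bound are new.

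## 2 Notation and Setting

There are $K\ge2$ items with known vectors $v_1,\dots,v_K\in\mathbb R^d$. In round $t$ the learner picks a list $a_t\in[K]^L$ and observes, for each position $l$,

$$
r^l_{a_t}=f\Big(\Big\langle\theta^l,\;v_{a_t^l}+\sum_{i=1}^{S-1}w_{l,i}\,v_{a_t^{l-i}}\Big\rangle\Big)+\eta_t^l .\tag{1}
$$

Vectors at nonpositive positions are zero. The link $f$ is known, while $\theta^l$ and $w_{l,i}$ are unknown. The noise variables are independent, centered and 1-subgaussian. In the lower bound they are standard Gaussian. As in Shidani et al. (2022), a list may repeat an item. If $\mu(a)$ is the expected total reward of the list $a$, the regret is

$$
\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\max_a\mu(a)-\mu(a_t)\Big).
$$

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants, and $C_f$ a constant depending only on $f$. Their values may change between occurrences. The notation $o(1)$ refers to $d\to\infty$, uniformly in the window, the horizon and the policy.

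## 3 The Planted Construction for Ranking

We first isolate the estimation problem behind the lower bound. For $3\le S\le d$, set

$$
n=\lfloor S/3\rfloor,\qquad D=d-n-1,\qquad K_0=d^{18},\qquad
\sigma=\frac1{\sqrt T\log^2d},\qquad \beta=\frac1{\sqrt n\log^5d}.
$$

For large $d$ we have $n\le D$ and $D\ge d/2$. A *codebook* is a family of vectors $u_{m,k}\in\mathbb R^D$, with $m\in[n]$ and $k\in[K_0]$. For $\mathbf k\in[K_0]^n$, let $G_{\mathbf k}$ be the matrix with rows $u_{m,k_m}$. Put $\mathcal X=\{G_{\mathbf k}/\sqrt D:\mathbf k\in[K_0]^n\}\cup\{0\}$.

**Definition 1.** In the *block experiment*, a matrix $G\in\mathbb R^{n\times D}$ is drawn first. For $l\in[n]$, independent standard Gaussian vectors $z_l\in\mathbb R^n$ and $\zeta_l\in\mathbb R^D$ are drawn, and $\vartheta_l=\beta G^{\mathsf T}z_l+\zeta_l$. In each round the learner picks $X_t\in\mathcal X$ and observes

$$
y_{t,l}=\sigma z_l^{\mathsf T}X_t\vartheta_l+\eta_{t,l},\qquad l\in[n],\tag{2}
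$$

with independent standard Gaussian noise. Under the *null law* $\mathbb P_0$, the entries of $G$ are independent standard Gaussians. Under the *planted law* $\mathbb P_1$, we have $G=G_{\mathbf k}$ for a uniform $\mathbf k$. The *transcript* $\mathcal H$ consists of the actions, the observations and the learner's random seed.

We now realize this experiment inside model (1). Write $\mathbb R^d=\operatorname{span}(e_0,\dots,e_n)\oplus\mathbb R^D$. The catalogue contains a *filler* $e_0/2$ and, for each $m\in[n]$, the *class-$m$ items*

$$
v_{m,k}=\tfrac12\big(e_m+u_{m,k}/\sqrt D\big),\qquad k\in[K_0].
$$

Divide the list into $\lfloor L/(3n)\rfloor$ blocks of length $3n$, and give the remaining positions zero parameters. A block starts with $n$ *sources*. These are followed by $n$ pairs, each consisting of a *sensor* and then its *guard*. Given $\alpha\in(0,1]$, the parameters within a block are as follows.

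| Position | Parameter | Nonzero weights |
|---|---|---|
| source $m$ | $e_m$ | none |
| sensor $l$ | $\dfrac{2\sigma d^2}{\alpha\dot f(0)}\,\vartheta_l$ | $\alpha z_{l,m}/d^2$ on source $m$, for $m\in[n]$ |
| guard $l$ | $e_0$ | $\alpha$ on sensor $l$ |

All lags are at most $3n-2\le S-1$. Call a round *legal* for the block if each source $m$ shows a class-$m$ item and all its other positions show the filler. The source and guard rewards make other rounds expensive. In a legal round the sources specify a matrix $X_t\in\mathcal X$, and the sensor rewards equal $f(0)$ plus (2), up to a second-order error.

Under $\mathbb P_1$, the action $G/\sqrt D$ gains about $n\sqrt{nD/T}$ per round, up to logarithms. We must show that the learner misses most of this gain. There are two obstacles.

**Adaptive Measurements.** Given $G$, a sensor measures quadratic forms in $(z_l,\zeta_l)$. By repeating actions, the learner can estimate many such forms accurately, so the transcript need not resemble pure noise. We control the posterior second moment instead.

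**Lemma 1.** *There is an absolute constant $C$ with the following property. Let $N,p,T$ be positive integers and $B=Cp\log(N+p)$. Let $\xi\sim\mathcal N(0,I_N)$ and $y_t=\xi^{\mathsf T}A_t\xi+\eta_t$ for $t\le T$. Here the $\eta_t$ are independent standard Gaussians, independent of $\xi$, and the symmetric matrix $A_t$ is a function of $y_1,\dots,y_{t-1}$. If $\|A_t\|^2\le1/(BT)$ always holds, then*

$$
\Sigma=\mathbb E[\xi\xi^{\mathsf T}\mid y_1,\dots,y_T]\qquad\text{satisfies}\qquad \mathbb E\|\Sigma\|^p\le B^p .
$$

The proof is in Appendix A.1. The posterior need not be log-concave, but it is strongly log-concave near a typical posterior sample. We turn this local property into a global one by coupling Langevin diffusions for a sequence of nearby posteriors. Passing along nearby measures is the idea behind analyses of simulated annealing, such as that of Huang et al. (2024).

**Finite Catalogue.** Lemma 1 will show that under $\mathbb P_0$ the transcript says little about any one row of $G$. Under $\mathbb P_1$, however, the learner knows all the candidate rows and can play them. The next lemma transfers conclusions from the first law to the second.

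**Lemma 2.** *For large $d$ there is a codebook, not depending on $T$, such that*

$$
D/2\le|u_{m,k}|^2\le2D\quad\text{for all }m,k,\qquad \|X\|\le9\sqrt{\log d}\quad\text{for all }X\in\mathcal X,\tag{3}
$$

*and such that $\mathbb P_1(E)\ge0.95\,\mathbb P_0(E)-o(1)$ for every policy and every event $E$ determined by $\mathcal H$.*

The proof, in Appendix A.2, is a soft-covering argument in the tradition of Wyner (1975), Han and Verdú (1993) and Cuff (2016). Because the policy depends on the codebook, we make the covering uniform over a sufficient statistic.

## 4 Regret With Unknown Window Weights

Our bounds use the following assumptions.

**Assumption 1.** For a known $\alpha\in(0,1]$: (a) $|v_i|\le1$ for all items, (b) $|\theta^l|\le1$ for all positions, (c) $\sum_i|w_{l,i}|\le\alpha$ for all positions, and (d) the argument of $f$ in (1) always lies in $[-1,1]$.

**Assumption 2.** The link is twice continuously differentiable on $[-1,1]$, and $0<c_1\le\dot f\le c_2$ there.

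**Theorem 1.** *There are absolute constants $c,d_0>0$ such that the following holds. Let $f$ satisfy Assumption 2, and let $d\ge d_0$ and $3\le S\le\min\{d,L\}$. There is a catalogue of at most $d^{19}$ items such that, for every $\alpha\in(0,1]$, every $T\ge C_fd^{18}\alpha^{-6}$ and every policy, some instance satisfying Assumption 1 has*

$$
\mathcal R_T\ \ge\ c\,\frac{L\sqrt{SdT}}{\log^7d}.
$$

The proof is in Appendix A.3. The same bound holds if lists must have distinct entries, after each item is replaced by $L$ copies.

For the upper bounds, write the argument of $f$ as $\langle\phi^l,x^l(a)\rangle$, with unknown $\phi^l$ and known $x^l(a)\in\mathbb R^q$. Stacking the vectors in the window gives $q=Sd$. If the weights are known, their weighted sum gives $q=d$. If the $\theta^l$ are known, the features $\langle\theta^l,v_{a^{l-i}}\rangle$ give $q=S$.

**Theorem 2.** *Under Assumptions 1 and 2, the elimination algorithm of Appendix B satisfies*

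$$
\mathcal R_T\le C\frac{c_2}{c_1}L\sqrt{qT\log K}+C_fL^2q^3\log^2(2LqT).
$$

**Corollary 1.** *Let $f,d,S,L$ be as in Theorem 1 and let $K\ge d^{19}$. Once $T$ exceeds $C_f$ times a fixed polynomial in $L$, $d$ and $1/\alpha$, the minimax regret $\mathcal R_T^\star$ for the worst catalogue of $K$ items satisfies*

$$
c\,\frac{L\sqrt{SdT}}{\log^7d}\ \le\ \mathcal R_T^\star\ \le\ C\frac{c_2}{c_1}L\sqrt{SdT\log K}.
$$

This follows from the two theorems, padding the catalogue with duplicates. On the catalogue of Theorem 1, revealing the weights lowers the regret to $C_fL\sqrt{dT\log d}$. Ignorance of the weights therefore costs a factor $\sqrt S$, up to logarithms.

## 5 Conclusion

When the window is no longer than the feature dimension, the costs of learning the window weights and the position parameters multiply. For polynomial catalogues, lifting to $Sd$ dimensions is minimax optimal up to logarithms.

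The result is asymptotic. The threshold $d_0$ is very large, and we have not optimized the exponents. The upper bound is statistical, since its algorithm enumerates lists. For $S>d$, Theorem 1 applied with window $d$ gives $Ld\sqrt T$ up to logarithms, and the exact rate remains open. So does the rate for nonnegative weights, as our construction uses both signs.

## Appendix A: Lower Bound Proofs

### A.1 Proof of Lemma 1

Set

$$
Q=100(N+4p)^p,\quad s_0=\lceil200\log Q\rceil,\quad J=Q^6,\quad r=Q^{-1},\quad \epsilon=Q^{-100},\quad\delta=1/B.
$$

By enlarging the constant in $B$, we may assume that $B\ge s_0+1$ and that $\delta\log Q$ is below any prescribed absolute constant. Let $Y=(\|\Sigma\|-s_0)_+$. It is enough to prove

$$
\mathbb EY\le Q^{-10}.\tag{4}
$$

Indeed, $Y\le\operatorname{tr}\Sigma$, so Jensen's inequality gives $\mathbb EY^k\le\mathbb E|\xi|^{2k}\le(N+2k)^k$. Then (4) implies

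$$
\mathbb EY^p\le(\mathbb EY)^{1/2}(\mathbb EY^{2p-1})^{1/2}\le Q^{-5}(N+4p)^p\le1,
$$

and the lemma follows from Minkowski's inequality.

We may assume that $J$ divides $T$. To see this, replace each measurement by $J$ measurements with matrix $A_t/\sqrt J$. Their sum divided by $\sqrt J$ is a sufficient statistic with the law of $y_t$. Hence the posterior and the hypothesis of the lemma are unchanged.

**Typical points.** For $0\le j\le J$, let $H_j$ consist of the first $jT/J$ observations. The posterior given $H_j$ has density proportional to $e^{-U_j}$, where

$$
U_j(x)=\frac{|x|^2}2+\frac12\sum_{t\le jT/J}(y_t-x^{\mathsf T}A_tx)^2 .
$$

Writing $R_j(x)=\sum_{t\le jT/J}(y_t-x^{\mathsf T}A_tx)A_t$, we have

$$
\nabla U_j(x)=x-2R_j(x)x,\qquad
\nabla^2U_j(x)=I-2R_j(x)+4\sum_{t\le jT/J}A_txx^{\mathsf T}A_t .
$$

Call $x$ *$j$-typical* if $|x|\le Q$, $\|R_j(x)\|\le1/8$ and, when $j\ge1$, $\|R_j(x)-R_{j-1}(x)\|\le Q^{-3}$.

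At the true vector, $R_j(\xi)=\sum_{t\le jT/J}\eta_tA_t$. For an interval $\mathcal I$ of rounds, repeated use of the Golden–Thompson inequality gives

$$
\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_{t\in\mathcal I}\eta_tA_t\Big)\le N\exp\Big(\frac{\lambda^2\delta|\mathcal I|}{2T}\Big),\qquad\lambda\in\mathbb R.
$$

By Chernoff's bound and Gaussian concentration of $|\xi|$,

$$
\mathbb P(\xi\text{ is not }j\text{-typical})\le e^{-0.4Q^2}+2Ne^{-1/(128\delta)}+2Ne^{-1/(2\delta)}\le Q^{-500}.\tag{5}
$$

Orthogonality of martingale increments also gives $\mathbb E|\nabla U_j(\xi)|^2\le N(1+4\delta)\le2Q$.

Suppose that $x$ is $j$-typical and $|x'-x|\le r$. Then $\|R_j(x')-R_j(x)\|\le3Qr\sum_t\|A_t\|^2\le3\delta\le1/8$. Consequently

$$
\nabla^2U_j(x')\succeq I/2,\qquad\text{and, if }j\ge1,\quad|\nabla U_j(x)-\nabla U_{j-1}(x)|\le2Q^{-2}\le r/50.\tag{6}
$$

**Diffusions.** We use the following standard fact (Royer 2007, Section 2.2). Suppose that $U$ is smooth, $e^{-U}$ is integrable, and $\langle x,\nabla U(x)\rangle$ is bounded below. Then the equation $dZ_s=-\nabla U(Z_s)\,ds+\sqrt2\,d\mathsf B_s$ has a unique global strong solution, and it is reversible for the law proportional to $e^{-U}$. This applies to $U_j$, because $\langle x,\nabla U_j(x)\rangle\ge-\frac12\sum_ty_t^2$.

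A *$j$-diffusion* is such a solution for $U_j$, where $(H_j,Z_0)$ has the law of $(H_j,\xi)$. The Brownian motion is always independent of the data and of the starting points. By stationarity, $(H_j,Z_s)$ has the law of $(H_j,\xi)$ for every $s$. In particular, (5) and the gradient moment bound hold at $Z_s$, and $Z_s$ is marginally standard Gaussian.

We also use the forward–backward decomposition of Lyons and Zheng (1988). Given $H_j$, the vector $Z_s-Z_0+\int_0^s\nabla U_j(Z_v)\,dv$ has law $\mathcal N(0,2sI)$. By reversibility, so does $Z_0-Z_s+\int_0^s\nabla U_j(Z_v)\,dv$. Subtracting gives

$$
Z_s-Z_0=\sqrt{s/2}\,(W-W'),\tag{7}
$$

where each of the possibly dependent vectors $W,W'$ is standard Gaussian given $H_j$.

We need the following local contraction estimate.

**Lemma 3.** *Let $Z$ be a $j$-diffusion and $Z'$ an $i$-diffusion, with $i\in\{j-1,j\}$, driven by the same Brownian motion. Put $\Delta_s=|Z_s-Z'_s|$. Let $b=0$ if $i=j$, and $b=r/50$ otherwise. With probability at least $1-\epsilon$, for all $0\le s_1\le s\le Q^7$,*

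$$
\Delta_{s_1}\le r/2\quad\Longrightarrow\quad\Delta_s\le e^{-(s-s_1)/2}\Delta_{s_1}+2b+\epsilon .
$$

*Proof.* Let $\kappa_s=0$ if $Z_s$ is $j$-typical and $Z'_s$ is $i$-typical. Otherwise let $\kappa_s=1+|\nabla U_j(Z_s)|+|\nabla U_i(Z'_s)|$. By (5) and Cauchy–Schwarz, $\mathbb E\kappa_s\le Q^{-249}$. Markov's inequality shows that $\int_0^{Q^7}\kappa_s\,ds\le\epsilon$ with probability at least $1-\epsilon$.

The noise cancels in $Z-Z'$, so $\Delta$ is absolutely continuous. For almost every $s$ with $\Delta_s\le r$,

$$
\dot\Delta_s\le-\Delta_s/2+b+\kappa_s .
$$

If both points are typical, this follows from the second bound of (6) at $Z_s$ and the convexity bound for $U_i$ around $Z'_s$. Otherwise it follows from the definition of $\kappa_s$. Grönwall's inequality gives the claim up to the first time after $s_1$ at which $\Delta=r$. No such time occurs in $[s_1,Q^7]$, because $r/2+2b+\epsilon<r$. ∎

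We now complete the proof of Lemma 1. Let $\psi_s(x)$ be the mean at time $s$, given $H_J$, of the solution for $U_J$ started at $x$. Since $U_J$ is even, $\psi_s$ is odd. We will show that $\psi_{s_0}(\xi)$ is negligible. Note that for any two marginally standard Gaussian vectors $W,W'\in\mathbb R^N$, Cauchy–Schwarz gives

$$
\mathbb E|W-W'|^2\le4\epsilon^2+7Q\,\mathbb P(|W-W'|>2\epsilon)^{1/2}.\tag{8}
$$

**Opposite starting points come together.** The pair $(H_j,-\xi)$ has the same law as $(H_j,\xi)$. We can therefore start $j$-diffusions $Z^{j,\pm}$ at $\pm\xi$, using one Brownian motion for all $j$ and both signs. Apply Lemma 3 to the $3J$ pairs $(Z^{j,\pm},Z^{j-1,\pm})$ and $(Z^{j,+},Z^{j,-})$, for $1\le j\le J$. Except with probability $(3J+1)\epsilon\le4Q^{-94}$, all its conclusions hold and $|\xi|\le Q$.

On this event, $|Z_s^{j,\pm}-Z_s^{j-1,\pm}|\le r/8$ for all $s\le Q^7$. We claim that

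$$
|Z_s^{j,+}-Z_s^{j,-}|\le r/4\qquad\text{for }Q+2j\le s\le Q^7 .
$$

For $j=0$ the distance is $2|\xi|e^{-s}$, so the claim holds. If it holds for $j-1$, the triangle inequality bounds the distance at level $j$ by $r/2$ at time $Q+2(j-1)$. By Lemma 3, from time $Q+2j$ onward that distance is at most $r/(2e)+\epsilon\le r/4$. This proves the claim.

Applying the contraction at level $J$ from time $Q+2J$, we obtain $|Z^{J,+}_{Q^7}-Z^{J,-}_{Q^7}|\le2\epsilon$. By oddness, $2\psi_s(\xi)=\mathbb E[Z_s^{J,+}-Z_s^{J,-}\mid H_J,\xi]$. Jensen's inequality and (8) now give

$$
\|\psi_{Q^7}(\xi)\|_2\le Q^{-22}.\tag{9}
$$

**Shortening the time.** Let $h=Q^{-5}$, and obtain $\xi'$ by running a $J$-diffusion from $\xi$ for time $h$. By (7), $|\xi'-\xi|\le\sqrt{2h}\,Q\le r/2$ except with probability $\epsilon$. Start $J$-diffusions $Z,Z'$ at $\xi,\xi'$ with a fresh common Brownian motion. For $s_0\le s\le Q^7$, Lemma 3 gives $|Z'_s-Z_s|\le2\epsilon$ except with probability $2\epsilon$.

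By the Markov property, $\mathbb E[Z'_s-Z_s\mid H_J,\xi]=\psi_{s+h}(\xi)-\psi_s(\xi)$. Hence (8) gives $\|\psi_{s+h}(\xi)-\psi_s(\xi)\|_2\le Q^{-24}$. Summing at most $Q^{12}$ such differences and using (9), we get $\|\psi_{s_0}(\xi)\|_2\le2Q^{-12}$.

**The second moment.** Let $Z$ be a $J$-diffusion started at $\xi$. Given $H_J$, stationarity and (7) show that every unit vector $u$ satisfies

$$
\begin{aligned}
u^{\mathsf T}\Sigma u
&=\tfrac12\mathbb E\big[\langle u,Z_{s_0}-Z_0\rangle^2\mid H_J\big]+\mathbb E\big[\langle u,\xi\rangle\langle u,\psi_{s_0}(\xi)\rangle\mid H_J\big]\\
&\le s_0+\mathbb E\big[|\xi|\,|\psi_{s_0}(\xi)|\;\big|\;H_J\big].
\end{aligned}
$$

The right side does not depend on $u$. Therefore $\mathbb EY\le2\sqrt Q\,Q^{-12}\le Q^{-10}$, which is (4). ∎

### A.2 Proof of Lemma 2

Draw all the $u_{m,k}$ independently from the standard Gaussian measure $\gamma$ on $\mathbb R^D$. An $a\times b$ standard Gaussian matrix has operator norm above $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek 2001). Take $x=7\sqrt{n\log d}$ and a union bound over the $K_0^n$ matrices $G_{\mathbf k}$. Together with chi-squared concentration, this shows that (3) holds with probability $1-o(1)$.

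Write $\omega=(z_l,\vartheta_l)_{l\le n}$, and let $\nu_G$ be its law given $G$. Define

$$
\mathcal B=\{|z_l|\le d\text{ and }|\vartheta_l|\le d\text{ for all }l\}.
$$

If (3) holds, then $\mathcal B$ has probability $1-o(1)$ under both laws. Indeed, with that probability $|G|^2\le2nD$ and all $|z_l|,|\zeta_l|\le2\sqrt d$, which implies $\mathcal B$.

Regard $X_t$ and $\Phi_l=z_l\vartheta_l^{\mathsf T}$ as vectors in $\mathbb R^{nD}$. Relative to pure-noise observations, the likelihood of the transcript given $\omega$ is $e^{\langle\tau(\mathcal H),\varphi(\omega)\rangle}$, where

$$
\tau(\mathcal H)=\Big(\big(\sigma\textstyle\sum_ty_{t,l}X_t\big)_{l\le n},\ \sigma^2\sum_tX_t\otimes X_t\Big),\qquad
\varphi(\omega)=\Big((\Phi_l)_{l\le n},\ -\tfrac12\textstyle\sum_l\Phi_l\otimes\Phi_l\Big).
$$

These vectors have dimension at most $d^4$, and $|\varphi|\le d^5$ on $\mathcal B$.

Consider any vector $\tau$ for which $\langle\tau,\varphi(\cdot)\rangle$ is bounded above. Every $\tau(\mathcal H)$ has this property, by completing the square. Let $g_1,\dots,g_n$ be the rows of $G$, and define

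$$
\Lambda_\tau(G)=\int e^{\langle\tau,\varphi\rangle}d\nu_G,\qquad
\Lambda_\tau^m(g_1,\dots,g_m)=\int\Lambda_\tau(G)\prod_{i>m}\gamma(dg_i),\qquad
\rho_m=\frac{\Lambda_\tau^m}{\Lambda_\tau^{m-1}}.
$$

Let $\Pi_\tau$ be the law of $(G,\omega)$ with density $e^{\langle\tau,\varphi\rangle}/\Lambda^0_\tau$ relative to the null prior. For $\tau=\tau(\mathcal H)$ this is the null posterior, and $\rho_m$ is the $\gamma$-density of $g_m$ given $\mathcal H,g_1,\dots,g_{m-1}$. We first show that these densities are polynomially bounded at the true rows.

**Lemma 4.** *If (3) holds and $d$ is large, then $\mathbb P_0(\max_m\rho_m>d^4)\le1/d$ for every policy.*

*Proof.* All expectations are under $\mathbb P_0$. Let $p=\lceil2\log d\rceil$, $\xi_l=(z_l,\zeta_l)$ and $\Sigma_l=\mathbb E[\xi_l\xi_l^{\mathsf T}\mid G,\mathcal H]$. Given $G$, the prior and the likelihood both factor over $l$. Thus the posterior of $(\xi_l)_{l\le n}$ is a product, whose $l$-th factor involves only $G$ and the pairs $(X_t,y_{t,l})$.

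*Second moments.* For fixed $X$, projecting onto an $n$-dimensional space containing its rows gives $\|XG^{\mathsf T}\|\le\|X\|\|G'\|$, where $G'$ is an $n\times n$ standard Gaussian matrix. A union bound shows that

$$
\beta\|XG^{\mathsf T}\|\le\|X\|\quad\text{for all }X\in\mathcal X,
$$

except with probability $K_0^n\exp(-n(\log^5d-2)^2/2)\le\exp(-\log^9d)$.

For such a $G$, the mean $\sigma z_l^{\mathsf T}X_t(\beta G^{\mathsf T}z_l+\zeta_l)$ is a quadratic form in $\xi_l$. Its symmetric matrix satisfies

$$
\|A_t\|^2\le4\sigma^2\|X_t\|^2\le\frac{324}{T\log^3d}.
$$

Condition also on the learner's seed and on the parameters and noise of the other sensors. Then $A_t$ is a function of the earlier observations of sensor $l$, and the posterior of $\xi_l$ is the same factor as before. For large $d$, Lemma 1 applies with $N=d-1$ and $B\le C\log^2d$.

For the exceptional $G$, we use $\mathbb E[\|\Sigma_l\|^p\mid G]\le(d+2p)^p\le e^{C\log^2d}$. Altogether,

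$$
(\mathbb E\|\Sigma_l\|^p)^{1/p}\le C\log^2d.\tag{10}
$$

*The score.* Fix $m$. The function $e^{\langle\tau,\varphi\rangle}$ is bounded, so we may differentiate the Gaussian density of $\nu_G$ under the integral. This gives

$$
\nabla_{g_m}\log\Lambda_{\tau(\mathcal H)}(G)=\beta\sum_lM_l,\qquad M_l=\mathbb E[z_{l,m}\zeta_l\mid G,\mathcal H].
$$

The vector $M_l$ is part of a column of $\Sigma_l$, so $|M_l|\le\|\Sigma_l\|$.

Start from $G$ and the seed, and reveal the $y_{t,l}$ one at a time in lexicographic order. Each $M_l$ is the final value of a martingale starting at zero. By the product structure, this martingale moves only when sensor $l$ is revealed. The quadratic variations therefore satisfy $[\sum_lM_l]=\sum_l[M_l]$.

For a Hilbert-space martingale $M$ starting at zero and $p\ge2$, Burkholder (1988) proved that $\|M\|_p$ and $\|[M]^{1/2}\|_p$ are within a factor $p-1$ of each other. Using both directions, Minkowski's inequality and (10), we obtain

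$$
\Big\|\beta\sum_lM_l\Big\|_p\le\beta p^2\Big(\sum_l\|M_l\|_p^2\Big)^{1/2}\le C\beta\sqrt n\log^4d\le\frac1{3e}.
$$

Put $h=\log\rho_m$, and let $\nabla$ act on $g_m$. Then $\nabla h$ is the conditional expectation of $\beta\sum_lM_l$ given $\mathcal H,g_1,\dots,g_m$. Hence $\|\nabla h\|_p\le1/(3e)$, and

$$
\mathbb E\big[|\nabla h|^2\mathbf 1\{|\nabla h|>1/3\}\big]\le\frac{e^{-p}}9\le\frac1{9d^2}.\tag{11}
$$

*The density.* Fix $\mathcal H,g_1,\dots,g_{m-1}$ and an integer $j\ge1$. Consider $F=\sqrt{\rho_m}\min\{(h-j)_+,1\}$ as a function of $g_m$. Since $\gamma(F\ne0)\le e^{-j}\le1/2$, Cauchy–Schwarz and the Gaussian Poincaré inequality give

$$
\int F^2d\gamma\le2\operatorname{Var}_\gamma F\le2\int|\nabla F|^2d\gamma\le\frac92\int\rho_m|\nabla h|^2\mathbf 1\{h>j\}\,d\gamma .
$$

Averaging and using (11), we get

$$
\mathbb P_0(h>j+1)\le\tfrac12\mathbb P_0(h>j)+\tfrac1{2d^2}.
$$

Thus $\mathbb P_0(h>j+1)\le2^{-j}+d^{-2}$. For $j=\lceil3\log d\rceil$ this is at most $2d^{-2}$, and $e^{j+1}\le d^4$. A union bound over the $n\le d/3$ rows finishes the proof. ∎

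We now prove Lemma 2. Call $\tau$ *regular* if $\langle\tau,\varphi(\cdot)\rangle$ is bounded above, $|\tau|\le d^4$, and

$$
\Pi_\tau\big(\mathcal B\cap\{\max_m\rho_m\le d^4\}\big)\ge0.99 .
$$

This definition does not involve the codebook, the policy or $T$.

Under (3), the statistic $\tau(\mathcal H)$ is regular with $\mathbb P_0$-probability $1-o(1)$. The posterior condition follows from Lemma 4, the bound $\mathbb P_0(\mathcal B^c)=o(1)$ and Markov's inequality. For the norm condition, the matrix $V=\sigma^2\sum_tX_t\otimes X_t$ has $|V|\le2n\le d$. The other components of $\tau(\mathcal H)$ are $V\Phi_l+\sigma\sum_t\eta_{t,l}X_t$. The first term has norm at most $d^3$ on $\mathcal B$, and the second has mean square at most $2n$.

Before drawing the codebook, choose a $(d^{-5}/100)$-net $\mathcal T$ of the regular vectors, consisting of regular vectors. A volume comparison allows $|\mathcal T|\le(1+200d^9)^{d^4}\le e^{d^5}$.

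Fix $\tau\in\mathcal T$ and put $\tilde\rho_m=\rho_m\mathbf 1\{\rho_m\le d^4\}$. Define functions $F_m(g_1,\dots,g_m)\in[0,1]$ backward by

$$
F_n=\Pi_\tau(\mathcal B\mid G),\qquad F_{m-1}=\int\tilde\rho_mF_m\,\gamma(dg_m).
$$

Regularity says that $F_0\ge0.99$.

Fix $m$ and indices $k_1,\dots,k_{m-1}$, and set $g_i=u_{i,k_i}$ for $i<m$. The vectors $u_{m,k}$ are independent of these rows. By Hoeffding's inequality, except with probability $2\exp(-2K_0d^{-12})=2e^{-2d^6}$,

$$
\frac1{K_0}\sum_k(\tilde\rho_mF_m)\big|_{g_m=u_{m,k}}\ge F_{m-1}-d^{-2},\qquad
\frac1{K_0}\sum_k\tilde\rho_m\big|_{g_m=u_{m,k}}\le1+d^{-2}.\tag{12}
$$

There are at most $nK_0^ne^{d^5}\le e^{2d^5}$ choices of $\tau$, $m$ and indices. We can therefore fix a codebook satisfying (3) and every instance of (12).

Let $\hat F_m$ be the average of $\tilde\rho_1\cdots\tilde\rho_mF_m$ over $(k_1,\dots,k_m)$. By (12), $\hat F_m\ge\hat F_{m-1}-d^{-2}(1+d^{-2})^{m-1}$. Hence $\hat F_n\ge0.98$ for large $d$. Since $\prod_m\rho_m=\Lambda_\tau/\Lambda_\tau^0$, it follows that

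$$
K_0^{-n}\sum_{\mathbf k}\int_{\mathcal B}e^{\langle\tau,\varphi\rangle}d\nu_{G_{\mathbf k}}\ge0.98\,\Lambda_\tau^0\qquad\text{for all }\tau\in\mathcal T.
$$

Now let $\tau$ be any regular vector and $\tau'$ a nearest net point. On $\mathcal B$ we have $|\langle\tau-\tau',\varphi\rangle|\le0.01$. Using also $\Pi_\tau(\mathcal B)\ge0.99$, we obtain

$$
K_0^{-n}\sum_{\mathbf k}\Lambda_\tau(G_{\mathbf k})\ge0.98\,e^{-0.01}\Lambda^0_{\tau'}\ge0.98\cdot0.99\,e^{-0.02}\Lambda^0_\tau\ge0.95\,\Lambda_\tau^0 .
$$

At $\tau=\tau(\mathcal H)$, the left side and $\Lambda^0_\tau$ are the densities of the transcript under $\mathbb P_1$ and $\mathbb P_0$, relative to pure noise. Integrating over $E\cap\{\tau(\mathcal H)\text{ is regular}\}$ proves the lemma. ∎

### A.3 Proof of Theorem 1

Fix the codebook of Lemma 2. Define

$$
\bar\mu(X)=\sigma\sum_lz_l^{\mathsf T}X\vartheta_l,\qquad X^\star=\frac G{\sqrt D},\qquad
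\Gamma=\frac{\sigma\beta n^2\sqrt D}{4000}=\frac{n^{3/2}\sqrt{D/T}}{4000\log^7d}.
$$

We first bound the loss in the block experiment.

**Lemma 5.** *For large $d$ and every policy, with $\mathbb P_1$-probability at least $3/4$, the event $\mathcal B$ holds and*

$$
\sum_{t=1}^T\big(\bar\mu(X^\star)-\bar\mu(X_t)\big)\ge T\Gamma/2 .
$$

*Proof.* Let $\chi_m=\sum_lz_{l,m}\vartheta_l$. Under $\mathbb P_0$ and given $(z_l)_{l\le n}$, this is a centered isotropic Gaussian vector. Its coordinate variance is

$$
\sum_lz_{l,m}^2+\beta^2\sum_{m'}\Big(\sum_lz_{l,m}z_{l,m'}\Big)^2,
$$

which has mean $n+\beta^2(2n^2+n)\le4n$. The Gaussian maximal inequality and (3) give

$$
\mathbb E_0\max_{X\in\mathcal X}|\bar\mu(X)|\le\frac\sigma{\sqrt D}\sum_m\mathbb E_0\max_k|\langle u_{m,k},\chi_m\rangle|\le C\sigma n^{3/2}\sqrt{\log d}=o(\Gamma).
$$

Under either law, the total noise $\sum_{t,l}\eta_{t,l}$ has standard deviation $\sqrt{nT}=o(T\Gamma)$. The event $\sum_{t,l}y_{t,l}\le T\Gamma/4$ therefore has $\mathbb P_0$-probability $1-o(1)$. By Lemma 2, its $\mathbb P_1$-probability is at least $0.95-o(1)$. Subtracting the noise, we get

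$$
\mathbb P_1\Big(\sum_t\bar\mu(X_t)\le T\Gamma/2\Big)\ge0.95-o(1).
$$

Next, under $\mathbb P_1$, condition on $G$ and write

$$
\bar\mu(X^\star)=\frac\sigma{\sqrt D}\Big(\beta W+\sum_lz_l^{\mathsf T}G\zeta_l\Big),\qquad W=\sum_l|G^{\mathsf T}z_l|^2 .
$$

The nonnegative Gaussian quadratic form $W$ has mean $\bar W=n|G|^2\ge n^2D/2$. Diagonalizing it shows that $\mathbb Ee^{-\lambda W}\le(2\lambda\bar W)^{-1/2}$ for $\lambda>0$. With $\lambda=500/\bar W$, this gives $\mathbb P_1(W\le\bar W/1000)\le\sqrt{e/1000}<0.06$.

The remaining sum is centered and has variance $n|G|^2\le2n^2D$. Since $\beta n\sqrt D\to\infty$, its absolute value is at most $\beta n^2D/4000$ with probability $1-o(1)$. Hence $\bar\mu(X^\star)\ge\Gamma$ with probability at least $0.94-o(1)$. A union bound, including $\mathcal B$, completes the proof. ∎

We now prove Theorem 1, using the catalogue and parameters of Section 3. There are $nK_0+1\le d^{19}$ items. Draw $(G,\omega)$ independently for each block, from the planted prior conditioned on $\mathcal B$.

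**The instances are admissible.** By (3), all items have norm at most 1. On $\mathcal B$, the absolute weights of a sensor sum to at most $\alpha\sqrt n/d\le\alpha$. Its parameter has norm at most $2d^3/(c_1\alpha\sqrt T)\le1/2$. The source and guard arguments lie in $[0,1]$. Thus Assumption 1 holds.

**The regret of one block.** Blocks do not interact, so the regret is the sum of their nonnegative regrets. Fix one block. In a legal round, let $X_t$ be the matrix specified by its sources. In any other round, let $X_t=0$.

In a legal round, the argument of $f$ at sensor $l$ equals $\sigma z_l^{\mathsf T}X_t\vartheta_l/\dot f(0)$. In any round, its absolute value is at most $4d^3/(c_1\alpha\sqrt T)$. By Taylor's theorem, there is $b=C_fd^3/(\alpha\sqrt T)$ such that:

- $|\sigma z_l^{\mathsf T}X\vartheta_l|\le b$ for every $X\in\mathcal X$;
- in every round, the sensor's mean is within $b$ of $f(0)$;
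- in a legal round, its mean is within $b^2$ of $f(0)+\sigma z_l^{\mathsf T}X_t\vartheta_l$.

The condition on $T$, with a large enough constant, gives $8nb\le c_1\alpha$ and $2nb^2\le\Gamma/4$.

Legal lists maximize all source and guard rewards simultaneously, and any other list loses at least $c_1\alpha/2$ on these positions. An illegal round therefore has block regret at least

$$
c_1\alpha/2-2nb\ \ge\ c_1\alpha/4\ \ge\ nb\ \ge\ \bar\mu(X^\star).
$$

A legal round has block regret at least $\bar\mu(X^\star)-\bar\mu(X_t)-2nb^2$. In both cases,

$$
\text{block regret in round }t\ \ge\ \bar\mu(X^\star)-\bar\mu(X_t)-\Gamma/4 .\tag{13}
$$

**Comparison with the block experiment.** Consider an ideal environment in which the sensors of this block return exactly $f(0)$ plus (2), and everything else is unchanged. We still evaluate actions by the true block regret. The other blocks can be simulated as part of the learner's seed, and the source and guard rewards do not depend on $\omega$. The ranking policy thus becomes a policy for the block experiment.

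Let $R=T\Gamma/4$. By Lemma 5 and (13), in the ideal environment the cumulative block regret reaches $R$ with probability at least $3/4$. Conditioning the prior on $\mathcal B$ does not reduce this bound.

Now fix $\omega\in\mathcal B$. Stop both environments just before they reveal the rewards of the round in which the block regret first reaches $R$, or at the horizon if it never does. The stopped history determines whether $R$ is reached. It contains rewards from at most $4R/(c_1\alpha)$ illegal rounds. Since $R\le d^2\sqrt T$, the chain rule bounds the relative entropy between the two stopped histories by

$$
\frac n2\Big(\frac{4R}{c_1\alpha}b^2+Tb^4\Big)\le C_f\Big(\frac{d^9}{\alpha^3\sqrt T}+\frac{d^{13}}{\alpha^4T}\Big)\le\frac18 .
$$

By Pinsker's inequality, their total variation distance is at most $1/4$. After averaging over the prior, the block regret in the true environment reaches $R$ with probability at least $1/2$.

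There are at least $L/(6n)$ blocks. As $n\ge S/5$ and $D\ge d/2$, the regret averaged over the prior is at least

$$
\frac L{6n}\cdot\frac{T\Gamma}8\ \ge\ c\,\frac{L\sqrt{SdT}}{\log^7d}.
$$

Some admissible instance has regret at least this large. ∎

## Appendix B: Ranking by Elimination

We use phased elimination with an optimal design (Kiefer and Wolfowitz 1960; Lattimore and Szepesvári 2020, Chapter 22). The confidence levels depend on the ratio of the horizon to the sample size, as in Audibert and Bubeck (2009). Extend $f$ affinely outside $[-1,1]$, keeping it continuously differentiable. Then $f$ and $f^{-1}$ have bounded, Lipschitz derivatives on $\mathbb R$.

Let $\mathcal A'$ be a set of lists. For a distribution $\pi$ on $\mathcal A'$, put $V_l=\sum_b\pi(b)x^l(b)x^l(b)^{\mathsf T}$. Determinants and inverses are taken on the span of $\{x^l(a):a\in\mathcal A'\}$. Choose $\pi$ to maximize $\sum_l\log\det V_l$. Differentiating toward a point mass gives

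$$
\sum_lx^l(a)^{\mathsf T}V_l^{-1}x^l(a)\le Lq\qquad\text{for all }a\in\mathcal A'.\tag{14}
$$

By Carathéodory's theorem, $\pi$ can be supported on at most $n_0=Lq^2+1$ lists. With a sufficiently large $C_f$, define

$$
\varepsilon_N(u)=\frac{c_2}{c_1}\sqrt{\frac{4Lq\,(u+\log(4K^L))}N}+\frac{C_fLqn_0\,(u+\log(4Ln_0))}N .
$$

**Algorithm 1.** Start with $\mathcal A'=[K]^L$. For $j=0,1,\dots$, run the following phase of length $N=N_j=2^{j+2}n_0$, stopping at the horizon.

1. Compute the design $\pi$ for $\mathcal A'$.
2. Play each list $b$ in its support $n_b\ge\lceil N\pi(b)/2\rceil+N/(4n_0)$ times, with $\sum_bn_b=N$. Let $\bar r_b^l$ be the average reward at position $l$.
3. Put $W_l=\sum_bn_bx^l(b)x^l(b)^{\mathsf T}$ and $\hat\phi^l=W_l^{-1}\sum_bn_bx^l(b)f^{-1}(\bar r^l_b)$. Set $\hat\mu(a)=\sum_lf(\langle\hat\phi^l,x^l(a)\rangle)$.
4. Keep the lists $a$ with $\hat\mu(a)\ge\max_{\mathcal A'}\hat\mu-2\varepsilon_j$, where $\varepsilon_j=\varepsilon_{N_j}(\log(T/N_j))$.

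*Proof of Theorem 2.* Condition on the history before a completed phase $j$, and fix $a\in\mathcal A'$. Put $\lambda_b^l=n_bx^l(a)^{\mathsf T}W_l^{-1}x^l(b)$, so that $\sum_b\lambda_b^lx^l(b)=x^l(a)$. Since $W_l\succeq NV_l/2$, inequality (14) and Cauchy–Schwarz give

$$
\sum_{l,b}\frac{(\lambda_b^l)^2}{n_b}\le\frac{2Lq}N,\qquad\sum_l\Big(\sum_b|\lambda_b^l|\Big)^2\le2Lq .
$$

Let $\bar\eta_b^l$ be the averaged noise, and write $\dot f_a^l=\dot f(\langle\phi^l,x^l(a)\rangle)$. Expanding $f^{-1}$ and then $f$ gives

$$
\Big|\hat\mu(a)-\mu(a)-\sum_{l,b}\frac{\dot f^l_a}{\dot f^l_b}\lambda_b^l\bar\eta_b^l\Big|\le C_fLq\max_{l,b}(\bar\eta_b^l)^2 .
$$

The linear term is subgaussian with variance proxy $2(c_2/c_1)^2Lq/N$. Each $\bar\eta^l_b$ has variance proxy at most $4n_0/N$. By a union bound, $E_j=\max_{\mathcal A'}|\hat\mu-\mu|$ satisfies $\mathbb P(E_j>\varepsilon_N(u))\le e^{-u}$ for all $u\ge0$.

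Put $B_j=2E_j\mathbf 1\{E_j>\varepsilon_j\}$. Since $\varepsilon_N(u+v)\le(1+v)\varepsilon_N(u)$ for $u,v\ge0$,

$$
\mathbb EB_j\le2\int_{\log(T/N_j)}^\infty\varepsilon_{N_j}(u)e^{-u}\,du\le\frac{4\varepsilon_jN_j}T .
$$

The best active value falls by at most $B_j$ in phase $j$. Every survivor is within $2\varepsilon_j+2E_j\le4\varepsilon_j+B_j$ of the best value active before that elimination. A list played in phase $j+1$ therefore has gap at most $4\varepsilon_j+\sum_{i\le j}B_i$. Every gap is at most $2c_2L$, so

$$
\mathcal R_T\le2c_2LN_0+12\sum_{j:\,N_j\le T}N_j\varepsilon_j .
$$

The phase lengths are geometric, so $\sum_{N_j\le T}\sqrt{N_j(1+\log(T/N_j))}\le C\sqrt T$, and the sum has at most $\log_2T$ terms. Substituting the definition of $\varepsilon_j$ and using $\log(4K^L)\le3L\log K$ gives the stated bound. ∎
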